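# Reinforced Urn Processes and the Order of Discovery: a de Finetti Theorem.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study processes on a state space divided into islands, whose law depends only on how often each move has been made and on the order in which the distinct moves first appeared. We prove that, if every retraced route occurs infinitely often, such a process is a unique mixture of concatenations of independent Markov bridges along shortest routes. This extends the representation theorem of Spanò and Muliere for class-recurrent Reinforced Urn Processes based on Pitman sequences. Under class-recurrence alone we characterize the processes driven by dependent Pitman urns and, when finitely many islands are visited, those for which the statistic $(C_n,Q_n)$ proposed by these authors is sufficient. With infinitely many islands, the latter family contains a copy of every metrizable Choquet simplex.

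*Key words:* Reinforced processes, partial exchangeability, Pitman sequences, Markov bridges, sufficient statistics

## 1 Introduction.

Pólya's urn remembers only how often each color was drawn. The urns of Pitman (1995) also remember the order in which the colors first came out; exchangeability is lost, but a de Finetti-style representation survives. Muliere *et al.* (2000) placed a Pólya urn at each point of a countable space and obtained Reinforced Urn Processes, which under recurrence are mixtures of Markov chains. Spanò and Muliere (SM from now on) did the same with independent Pitman urns, and called the result a P-RUP.

Their picture is that of a particle migrating among countably many islands. A *move* consists of the island of departure and the exact location of arrival. The main result of SM (Proposition 14) represents a P-RUP as a mixture of "partially Markov" processes, provided that it is *class-recurrent*, i.e. every visited island is visited infinitely often. SM close by asking for three things: a version with dependent urns; an extension to all processes having a sufficient statistic $(C_n,Q_n)$, made of the order of the visited islands and the records of the single urns; and a representation for zero-blocks.

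In this paper we assume no urns and no independence. We only ask that the probability of a path be determined by:

(i) the number of times each move was made;

(ii) the order in which the distinct moves were first made.

We call such a process *order-exchangeable*. This is weaker than sufficiency of $(C_n,Q_n)$. The matching notion of recurrence is *route-recurrence*: a string of already known moves, once performed, is performed infinitely often. For P-RUPs it is equivalent to class-recurrence.

Our main result (Proposition 5) says that a process is order-exchangeable and route-recurrent if and only if it is a mixture of route-recurrent *bridge laws*, and that the mixture is unique. Under a bridge law the order of the discoveries is fixed. Between two discoveries the particle independently picks one of the shortest known routes, with probability proportional to a product of weights. The lengths have no counterpart in SM, and cannot be dispensed with.

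We also examine what class-recurrence alone gives. If $Q_n$ is sufficient, we obtain exactly the processes with dependent Pitman urns (Proposition 8). If $(C_n,Q_n)$ is sufficient and finitely many islands are visited, there is again an explicit representation (Proposition 9). With infinitely many islands, every metrizable Choquet simplex appears among laws sharing the same order of discovery and the same counts (Proposition 13). In particular the main result fails under class-recurrence alone.

The closest earlier results, besides SM, are the theorem of Diaconis and Freedman (1980) for recurrent Markov-exchangeable sequences, its version for successor states in Fortini *et al.* (2002), and Theorem 6 of Pitman (1995), which is the case of one island. Gnedin (2006) treats other order constraints on partitions. Bacallado *et al.* (2013) and Fortini and Petrone (2017) study reinforced schemes leading to mixtures of Markov chains, and Halberstam and Hutchcroft (2024) determine the transient extreme Markov-exchangeable laws. In these works on Markov exchangeability the order of discovery is not part of the statistic. Our Lemma 6 descends from the block switching of Diaconis and Freedman. The algebra in Lemma 7 follows the usual description of limits of log-linear models (see Geiger *et al.* (2006)).

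Section 2 recalls P-RUPs, and Section 3 introduces order-exchangeability. The main result is in Section 4. Sections 5 and 6 deal with class-recurrent processes, Section 7 with zero-blocks, and Section 8 lists what remains open.

## 2 Reinforced Urn Processes based on Pitman's sequences.

Let $S$ be a Polish space with a countable Borel partition $A_0,A_1,\dots$ into islands, and write $a(x)=i$ if $x\in A_i$. Every process $X=(X_n)_{n\ge0}$ starts from a fixed point of $A_0$. We identify it with its sequence of moves
$$\xi_n=(a(X_{n-1}),X_n),\qquad n\ge1 .$$
A move $e=(i,y)$ goes from $e^-=i$ to $e^+=a(y)$.

A *route* $w$ is a finite string of moves, each starting at the island where the previous one ends. We write $w^-$ and $w^+$ for its first and last island, $|w|$ for its number of moves, and $N(w)$ for the vector counting how often it uses each move. There is an empty route $\emptyset_i$ at each island $i$. Two routes are *parallel* if they have the same first and the same last island. The *$i$-th row* of a route is the sequence of its moves leaving $i$. A *path* is a route starting at $0$, and $[\gamma]$ is the event that $\xi$ begins with the path $\gamma$.

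In a P-RUP the rows are drawn from independent Pitman urns. If row $i$ of a path has distinct destinations $y_1,\dots,y_k$, in order of appearance, with multiplicities $n_1,\dots,n_k$, it contributes to the likelihood the factor
$$p^i(n_1,\dots,n_k)\prod_{j=1}^k\nu^i(dy_j).\tag{1}$$
Here $\nu^i$ is a diffuse probability and $p^i$ is a partition probability function, not necessarily symmetric.

An *urn array* $U$ consists of a set $I\ni0$ of islands and, for each $i\in I$:

1. a finite or infinite list $e_{i1},e_{i2},\dots$ of distinct moves from $i$ to islands of $I$;

2. numbers $P_{ij}\ge0$ with $\sum_jP_{ij}\le1$, with equality if the list is finite.

The *urn rule* is the following. If the particle is at $i$, and has so far left $i$ by the moves $e_{i1},\dots,e_{il}$, then its next move is
$$e_{ij}\ \text{ with probability }P_{ij}\quad(j\le l),\qquad e_{i,l+1}\ \text{ with probability }1-\sum_{j\le l}P_{ij}.\tag{2}$$
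Let $\mu_U$ be the resulting law. Proposition 14 of SM represents a class-recurrent P-RUP as a mixture of laws $\mu_U$, in which different islands have independent parameters and the locations listed at $i$ are iid $(\nu^i)$, independently of the frequencies.

**Remark 1.** SM express class-recurrence through three conditions on the measures $\nu^i$ (their Proposition 11). We keep it as an assumption, because those conditions do not imply it. Let every draw be new, with $\nu^0(A_1)=1$ and $\nu^i(A_{i+1})=2/3=1-\nu^i(A_{i-1})$ for $i\ge1$. The three conditions hold, but the islands perform a transient walk.

## 3 Order-exchangeable processes.

For a path $\gamma$, let $C(\gamma)$ be the list of its distinct islands and $D(\gamma)$ the list of its distinct moves, both in order of appearance. Let $Q(\gamma)$ consist of $N(\gamma)$ and, for each row, of the list of its distinct moves in order of appearance. We consider three statistics,
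$$Q,\qquad (C,Q),\qquad \Gamma=(D,N),$$
each of which is a function of the next. If $T$ is one of them, we write $T_n=T(\xi_1\cdots\xi_n)$. Thus $Q_n$ and $(C_n,Q_n)$ are the statistics of SM.

**Definition 1** *The statistic $T$ is sufficient for $X$ if, for every $n$, the conditional law of $\xi_1\cdots\xi_n$ given $T_n$ is uniform on the finite set of paths with that value of $T$. The process is order-exchangeable if $\Gamma$ is sufficient.*

If a statistic is sufficient, so is any finer one. By (1), $Q$ is sufficient for every P-RUP. It is also sufficient for every Markov-exchangeable sequence on a countable space whose islands are its points.

For all three statistics, $T(\gamma)$ determines the last island of $\gamma$, and $T(\gamma e)$ is a function of $T(\gamma)$ and $e$. Hence the $\sigma$-fields $\mathcal G_n=\sigma(T_n,\xi_{n+1},\xi_{n+2},\dots)$ decrease to a $\sigma$-field $\mathcal T$. We call a law *$T$-ergodic* if it makes $T$ sufficient and $\mathcal T$ trivial. The next fact is standard (see Dynkin (1978)).

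**Lemma 2** *If $T$ is sufficient for $X$, the conditional law of $\xi$ given $\mathcal T$ is a.s. $T$-ergodic. Sufficiency of $T$ is preserved by mixing.*

**Proof.** For a bounded function $f$ of the first $n$ moves, let $\bar f_n$ be its average over the paths with the observed value of $T_n$. Sufficiency amounts to countably many identities $\mathbb Ef=\mathbb E\bar f_n$, so it is preserved by mixing. Sufficiency at all times $m\ge n$, with the two properties of $T$ just noted, gives $\mathbb E(f\mid\mathcal G_n)=\bar f_n$. The identities therefore also hold conditionally on $\mathcal T$.

By reversed martingale convergence, $\bar f_n\to\mathbb E(f\mid\mathcal T)$ a.s. So almost every conditional law $\mu$ satisfies $\mu(f\mid\mathcal T)=\lim\bar f_n=\mu(f)$, $\mu$-a.s., for all $f$ in a countable determining class. This makes $\mathcal T$ trivial under $\mu$. ■

Under a $T$-ergodic law the lists recorded by $T$ have non-random limits, so only countably many moves can occur. Sufficiency then means that $\mu[\gamma]=\mu[\gamma']$ whenever $T(\gamma)=T(\gamma')$. In that case, replacing the initial segment $\gamma$ by $\gamma'$ is a measure-preserving map from $[\gamma]$ onto $[\gamma']$.

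A route $w$ *occurs at time $t$* if $a(X_t)=w^-$ and the next $|w|$ moves spell $w$. It is *retraced* at time $t$ if, moreover, all its moves are among $\xi_1,\dots,\xi_t$.

**Definition 3** *$X$ is route-recurrent if, almost surely, every route which is retraced at some time occurs infinitely often.*

For empty routes this condition is class-recurrence.

Let $\#_n(w)$ be the number of times $t<n$ at which $w$ occurs. Let $q_t(w)$ be the conditional probability, given $\xi_1,\dots,\xi_t$, that it occurs at $t$. Lévy's extension of the Borel–Cantelli lemma, applied along each residue class modulo $|w|$, gives
$$\#_n(w)=(1+o(1))\sum_{t<n}q_t(w)+O(1)\qquad\text{a.s.}\tag{3}$$
For empty routes (3) is trivial.

## 4 A representation for route-recurrent processes.

### 4.1 Mixtures of bridge laws.

The *itinerary* of $X$ is the list $\mathbf e=(e_1,e_2,\dots)$ of all its distinct moves in order of appearance. It has $K\le\infty$ entries. Cutting at the first use of each move, we write
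$$\xi=e_1W_1e_2W_2e_3\cdots$$
and call the $W_k$ the *legs*. For $k<K$, the leg $W_k$ belongs to the set $\mathcal W_k$ of routes from $e_k^+$ to $e_{k+1}^-$ which use only $e_1,\dots,e_k$. If $K<\infty$, the last leg $W_K$ is infinite.

Suppose that each move of the itinerary has a *weight* $c(e)\in(0,\infty)$ and a *length* $d(e)$ in some totally ordered abelian group. The weight $c(w)$ of a route is the product of the weights of its moves, and its length $d(w)$ is the sum of their lengths.

**Definition 4** *A law $\mu$ is a bridge law if there are $\mathbf e$, $c$, $d$ such that:*

*(a) the itinerary is a.s. $\mathbf e$, and the legs are independent;*

*(b) for $k<K$, the length attains a minimum $d_k$ on $\mathcal W_k$, and $W_k$ has law*
$$\kappa_k(w)=Z_k^{-1}\,c(w)\,I(d(w)=d_k),\qquad w\in\mathcal W_k,$$
*with a finite normalizing constant $Z_k$;*

*(c) if $K<\infty$, then $d\ge0$ and $W_K$ is a Markov chain, which leaves the island $e^-$ by the move $e$ with probability $\pi(e)=c(e)I(d(e)=0)$.*

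If $d\equiv0$ and $c$ is a transition probability, $\kappa_k$ is a Markov bridge. The chain runs from $e_k^+$ until it is about to make an unknown move, and is conditioned on that move being $e_{k+1}$. In general one may think of weights $c(e)\epsilon^{d(e)}$ with $\epsilon$ infinitesimal.

The following is our main result.

**Proposition 5** *The following conditions are equivalent:*

*(i) $X$ is order-exchangeable and route-recurrent;*

*(ii) there is a random probability measure $M$, which is a.s. a route-recurrent bridge law, such that $\mathbb P(\xi\in\cdot\mid M)=M$.*

*The measure $M$ is a.s. unique. Its itinerary is that of $X$ and, almost surely,*
$$\frac{\kappa_k(w)}{\kappa_k(W_k)}=\lim_{n\to\infty}\frac{\#_n(w)}{\#_n(W_k)}\quad(k<K,\ w\in\mathcal W_k),\qquad \pi(e)=\lim_{n\to\infty}\frac{\#_n(e)}{\#_n(\emptyset_{e^-})}\quad(\text{if }K<\infty).\tag{4}$$
*The route-recurrent extreme points of the set of order-exchangeable laws are exactly the route-recurrent bridge laws.*

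Uniqueness concerns $M$, not the pair $(c,d)$. No restriction is placed on the distribution of $M$.

### 4.2 Proof of the representation.

The proof rests on two lemmas, neither of which assumes route-recurrence. In both, $\mu$ is $\Gamma$-ergodic and all routes are made of moves of its itinerary. The set $\mathcal R$ of routes occurring infinitely often is a.s. non-random.

**Lemma 6** *Let $w\in\mathcal R$ and let $w'$ be parallel to $w$. There is a number $\rho(w,w')\in[0,\infty)$ such that*
$$\mu[\alpha w'\beta]=\rho(w,w')\,\mu[\alpha w\beta]\tag{5}$$
*for every path $\alpha w\beta$ in which $\alpha$ uses all the moves of $w$ and of $w'$.*

**Proof.** Put $V_n=1+\#_n(w)+\#_n(w')$ and $R_n=\#_n(w)/V_n$. Then $V_n\to\infty$ a.s. and $0\le R_n\le1$. Along a subsequence, $R_n$ converges weakly in $L^2(\mu)$. Ignoring the occurrences before any fixed time $m$ changes $R_n$ by a bounded quantity which tends to $0$ a.s. Hence the weak limit is $\mathcal G_m$-measurable for every $m$, and so it is a constant $r\in[0,1]$.

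Fix $\alpha,\beta$, and write $F=[\alpha w\beta]$ and $F'=[\alpha w'\beta]$. For every route $\gamma$ from $\beta^+$ to $w^-$, the two paths
$$\alpha w'\beta\gamma w\qquad\text{and}\qquad\alpha w\beta\gamma w'$$
have the same counts. They also have the same list $D$, because the moves of $w$ and $w'$ have already appeared in $\alpha$. Replacing the first by the second therefore preserves $\mu$. This replacement alters two blocks and shifts the segment between them by a bounded amount. So it changes $V_n$ by at most a constant $b$, depending only on $|w|$ and $|w'|$.

Integrate $1/V_n$ over $[\alpha w'\beta\gamma w]$ and sum over all $\gamma$ with $|\gamma|<n$. A point of $F'$ lies in $\#_n(w)+O(1)$ of these sets, and a point of $F$ lies in $\#_n(w')+O(1)$ of their images. The error terms are bounded uniformly in $n$ and in the point. On the images, the transported integrand lies between $1/(V_n+b)$ and $1/\max(1,V_n-b)$. Bounded convergence gives
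$$\int_{F'}R_n\,d\mu-\int_F(1-R_n)\,d\mu\longrightarrow0 .$$
Thus $r\,\mu(F')=(1-r)\,\mu(F)$, where $r$ does not depend on $\alpha$ or $\beta$.

Since $w\in\mathcal R$, some choice of $\alpha,\beta$ has $\mu(F)>0$. This excludes $r=0$, and we take $\rho(w,w')=(1-r)/r$. ■

**Lemma 7** *There are weights $c$ and lengths $d$ such that, for every $w\in\mathcal R$ and every $w'$ parallel to $w$,*
$$d(w')\ge d(w),\qquad \rho(w,w')=\frac{c(w')}{c(w)}\,I\big(d(w')=d(w)\big).$$

**Proof.** For each such pair put $z(w,w')=N(w')-N(w)$, and let $\Sigma$ be the set of finite sums of these integer vectors. Suppose that
$$\sum_iz(w_i,w_i')=\sum_jz(v_j,v_j').$$
All the $w_i$ and $v_j$ are in $\mathcal R$. So there is a path $\gamma$, with $\mu[\gamma]>0$, which first uses all the moves involved and then contains non-overlapping occurrences of the $w_i$ and the $v_j$. Replacing each $w_i$ by $w_i'$, or else each $v_j$ by $v_j'$, produces two paths with the same $\Gamma$. By repeated use of (5),
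$$\prod_i\rho(w_i,w_i')=\prod_j\rho(v_j,v_j').$$
Hence $\rho$ defines a map $\Sigma\to[0,\infty)$ with $\rho(0)=1$ and $\rho(z+z')=\rho(z)\rho(z')$.

Let $\Sigma_+=\{z\in\Sigma:\rho(z)>0\}$, and let $H=\Sigma_+-\Sigma_+$ be the group it generates. The formula $z-z'\mapsto\rho(z)/\rho(z')$ is a well defined homomorphism from $H$ to the multiplicative group $(0,\infty)$. This group is divisible, so the homomorphism extends to all finitely supported integer vectors. Let $c(e)$ be its value at the unit vector of $e$.

Let $\Lambda$ be the space of finitely supported rational vectors modulo the rational span of $H$, and let $d(e)\in\Lambda$ be the class of the unit vector of $e$. Let $\Lambda_+$ be the set of positive rational multiples of classes of elements of $\Sigma\setminus\Sigma_+$. Since $\rho$ is multiplicative, $\Lambda_+$ is closed under addition. It does not contain $0$. Otherwise we would have $mz+z_1=z_2$ with $m\ge1$, $\rho(z)=0$ and $z_1,z_2\in\Sigma_+$, forcing $\rho(z_2)=0$.

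By Zorn's lemma, $\Lambda_+$ lies in a maximal set which omits $0$ and is closed under addition and positive rational multiples. Such a set contains one of $v,-v$ for every $v\ne0$, since if it misses $-v$ then $v$ can be adjoined. It is therefore the set of positive elements of a total order on $\Lambda$.

Finally, $d(w')-d(w)$ is the class of $z(w,w')$. This class is positive if $\rho(w,w')=0$. It is zero if $\rho(w,w')>0$, and then $\rho(w,w')=c(w')/c(w)$. ■

We can now prove Proposition 5.

**Proof.** *(i) implies (ii).* Take $M=\mathbb P(\xi\in\cdot\mid\mathcal T)$. By Lemma 2, it is enough to show that a route-recurrent $\Gamma$-ergodic law $\mu$ is a bridge law. Under $\mu$, every route which is retraced with positive probability belongs to $\mathcal R$.

Fix $k<K$ and a path $\gamma^0=e_1w_1^0e_2\cdots w_k^0e_{k+1}$ of positive probability, with $w_j^0\in\mathcal W_j$. Each $w_j^0$ is in $\mathcal R$. Replacing the legs one at a time, (5) gives
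$$\mu[e_1w_1e_2\cdots w_ke_{k+1}]=\mu[\gamma^0]\prod_{j=1}^k\rho(w_j^0,w_j),\qquad w_j\in\mathcal W_j .$$
So the finite legs are independent, and the law of $W_j$ is proportional to $\rho(w_j^0,\cdot)$. If $K=\infty$, Lemma 7 shows that this law has the form (b), and we are done.

Let $K<\infty$. Take two paths $\alpha,\alpha'$ of positive probability which use all $K$ moves and end at the same island. Their legs, including the unfinished last ones, are pairwise parallel and belong to $\mathcal R$. By (5), $\mu[\alpha'\beta]$ is a constant multiple of $\mu[\alpha\beta]$ as $\beta$ varies. Hence $W_K$ is independent of the earlier legs and is a homogeneous Markov chain, with move probabilities $\pi(e)$, say. These are defined at every visited island, by class-recurrence.

Write $\pi(w)$ for the product of $\pi$ along $w$. For $w\in\mathcal R$ we have $\pi(w)>0$, and (5) applied within the last leg gives $\rho(w,w')=\pi(w')/\pi(w)$. So (b) and (c) hold if we take $c=\pi$, $d=0$ on the moves with $\pi>0$, and $c=d=1$ on the others.

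*(ii) implies (i).* Route-recurrence is clearly preserved by mixing. We show that every bridge law $\mu$ is order-exchangeable. Paths whose list $D$ is not an initial segment of $\mathbf e$ have probability zero. Let $D(\gamma)=(e_1,\dots,e_k)$, and put $\delta_k=\sum_{j\le k}d(e_j)+\sum_{j<k}d_j$. If $\gamma$ ends with the first use of $e_k$, or if $k=K$, then
$$d(\gamma)\ge\delta_k,\qquad \mu[\gamma]=b_k\,c(\gamma)\,I(d(\gamma)=\delta_k),\tag{6}$$
where $b_k$ depends only on $k$. Indeed, each leg has at least its minimal length, so the total is $\delta_k$ exactly when every leg is minimal. If $k<K$, then
$$\mu[\gamma]=\sum_u\mu[\gamma ue_{k+1}],\tag{7}$$
the sum being over the routes $u$ from $\gamma^+$ to $e_{k+1}^-$ which use only $e_1,\dots,e_k$. By (6) and (7), $\mu[\gamma]$ is a function of $\Gamma(\gamma)$.

*Uniqueness.* Let $\mu$ be a route-recurrent bridge law, and let $w_0,w\in\mathcal W_k$ with $\kappa_k(w_0)>0$, so that $d(w)\ge d(w_0)$. Once $e_1,\dots,e_k$ have been used, (6) and (7) give
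$$q_t(w)=\frac{\kappa_k(w)}{\kappa_k(w_0)}\,q_t(w_0).$$
On the event $W_k=w_0$, the route $w_0$ occurs infinitely often, so (3) yields the first limit in (4). The second follows from (3) and (c). Thus a single measurable function $\Psi$ satisfies $\Psi(\xi)=\mu$, $\mu$-a.s., for all route-recurrent bridge laws $\mu$. Hence $M=\Psi(\xi)$ a.s.

*Extreme points.* Suppose that a route-recurrent bridge law $\mu$ is a proper convex combination of two order-exchangeable laws. Both are route-recurrent and satisfy $\Psi(\xi)=\mu$ a.s., so by (ii) both equal $\mu$. Conversely, for an extreme route-recurrent law $M$ is non-random, since otherwise conditioning on $M$ would split it. ■

## 5 Dependent urns and the order of the islands.

We now assume only class-recurrence, and turn to the two statistics of SM.

**Proposition 8** *Let $X$ be class-recurrent. Then $Q$ is sufficient if and only if $X$ is a mixture of laws $\mu_U$. One can take for $U$ the lists of moves actually used, with*
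$$P_{ij}=\lim_{n\to\infty}\#_n(e_{ij})/\#_n(\emptyset_i).$$
*In this case $X$ is route-recurrent.*

Any dependence among islands, frequencies and locations is allowed. The last assertion shows that Proposition 5 covers every class-recurrent P-RUP.

For $(C,Q)$ we need more notation. Given $U$, call a path *admissible* if each of its rows introduces its moves in the listed order. Rule (2) assigns a factor to each step of an admissible path $\gamma$. Let $L(\gamma)$ be the product of the non-zero factors. Let $\varepsilon(\gamma)$ be the vector counting, for each move, the steps with factor zero. Both are functions of $N(\gamma)$.

Suppose that $I$ is finite and $C$ is an ordering of $I$ beginning with $0$. Call a path *complete* if it is admissible and $C(\gamma)=C$. Let $m$ be a coordinatewise minimal element of $\{\varepsilon(\gamma):\gamma\text{ complete}\}$. Let $\mathcal A_m$ be the set of complete paths with $\varepsilon=m$ which have no shorter complete initial segment. By minimality this set is not empty.

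If $Z=\sum_{\gamma\in\mathcal A_m}L(\gamma)$ is finite, we define a law $\mu_{U,C,m}$ as follows: draw $\gamma\in\mathcal A_m$ with probability $L(\gamma)/Z$, and then continue by rule (2). For $m=0$ this is $\mu_U$ conditioned to discover the islands in the order $C$.

**Proposition 9** *Let $X$ be class-recurrent and visit a.s. finitely many islands. Then $(C,Q)$ is sufficient if and only if $X$ is a mixture of laws $\mu_{U,C,m}$.*

Both proofs use the last-exit criterion of van Aardenne-Ehrenfest and de Bruijn (1951), which Zaman (1984) applied to Markov exchangeability.

**Lemma 10** *Take finitely many moves, arranged in rows, such that departures minus arrivals at each island $j$ equal $I(j=x)-I(j=y)$. These are the rows of a route from $x$ to $y$ if and only if, from every island $j\ne y$ with a non-empty row, following the last entries of the rows leads to $y$. The route is unique.*

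**Proof.** In a route the times of the last exits increase along such a chain, which gives necessity. Conversely, follow the rows from $x$ until an exhausted row is met. By the balance condition this happens at $y$, and the unused moves are balanced at every island. If some row is not exhausted, its last entry is unused, so the row of the island it enters is not exhausted either. Continuing in this way we reach $y$, a contradiction. ■

**Lemma 11** *Let $\mu$ be class-recurrent, and either (a) $Q$-ergodic, or (b) $(C,Q)$-ergodic with finitely many visited islands. Then $\mu$ follows rule (2), for the array described in Proposition 8. It does so from time $0$ in case (a), and from the time when all its islands have been visited in case (b).*

**Proof.** The set $I$, the lists, the numbers $P_{ij}=\limsup_n\#_n(e_{ij})/\#_n(\emptyset_i)$ and, in case (b), the ordering $C$ are non-random. Let $\alpha$ be a path of positive probability which ends at $i$ and has $l$ distinct moves in row $i$. In case (b), assume that $\alpha$ has visited all of $I$. Given $[\alpha]$, put $J_s=j$ if the $s$-th later departure from $i$ is $e_{ij}$ with $j\le l$, and $J_s=*$ otherwise.

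Let $\beta$ be the route followed from the end of $\alpha$ to the $p$-th return to $i$. Rearrange row $i$ of $\beta$ so that $(J_1,\dots,J_p)$ undergoes a given permutation, while the starred entries keep their relative order. Leave the other rows unchanged. By Lemma 10 with $x=y=i$, we obtain the rows of a route $\beta'$. The paths $\alpha\beta$ and $\alpha\beta'$ have the same $Q$, and in case (b) the same $C$. The map $\beta\mapsto\beta'$ is a bijection between the routes with the two patterns. Hence $(J_s)$ is exchangeable.

Its limiting frequencies are the constants $P_{ij}$, so by de Finetti's theorem it is iid. In particular $J_1=j$ has probability $P_{ij}$, while $J_1=*$ means that the next move is $e_{i,l+1}$. This is (2). The conditions on $\sum_jP_{ij}$ follow because all listed moves are eventually used. ■

**Proof of Proposition 8.** The representation follows from Lemmas 2 and 11. Conversely, $\mu_U[\gamma]$ equals $L(\gamma)I(\varepsilon(\gamma)=0)$ for admissible $\gamma$ and vanishes otherwise, so it is a function of $Q(\gamma)$.

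Under $\mu_U$, a retraced route $w$ a.s. consists of moves with $P_{ij}>0$. At each later visit to $w^-$, the probability $q_t(w)$ is the product of these numbers. By class-recurrence and (3), $w$ occurs infinitely often. ■

**Proof of Proposition 9.** By minimality of $m$, a complete path with $\varepsilon=m$ has its shortest complete initial segment in $\mathcal A_m$. Hence, for every complete $\gamma$,
$$\mu_{U,C,m}[\gamma]=Z^{-1}L(\gamma)\,I(\varepsilon(\gamma)=m).$$
The probability of any other path is the sum over its shortest complete extensions. So $(C,Q)$ is sufficient for these laws and for their mixtures.

Conversely, let $\mu$ be as in case (b) of Lemma 11. The vector $\varepsilon(\xi_1\cdots\xi_n)$ stops changing once the path is complete. Its final value $m$ is a function of the total counts, and so is non-random.

Let $\gamma'$ be any complete path with $\varepsilon(\gamma')\le m$. Almost surely $N(\xi_1\cdots\xi_n)\ge N(\gamma')$ for large $n$. Indeed, a move with $P_{ij}>0$ is used infinitely often. A move with $P_{ij}=0$ is used at least once, and from then on its coordinate of $\varepsilon$ increases strictly with its count.

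We can therefore choose a complete path $\gamma$, with $\mu[\gamma]>0$, which leaves every island once more after its counts have reached $N(\gamma')$. Delete from the rows of $\gamma$ the first $N_e(\gamma')$ occurrences of each move $e$. The last entries of the rows survive. By Lemma 10, what remains are the rows of a route $\beta$ from $(\gamma')^+$ to $\gamma^+$. The moves not used by $\gamma'$ keep their order of appearance in each row, so $\gamma'\beta$ and $\gamma$ have the same $(C,Q)$.

Thus $\mu[\gamma'\beta]=\mu[\gamma]>0$. In particular $\mu[\gamma']>0$, which forces $\varepsilon(\gamma')=m$. So $m$ is minimal. Moreover, by rule (2),
$$\frac{\mu[\gamma']}{L(\gamma')}=\frac{\mu[\gamma'\beta]}{L(\gamma'\beta)}=\frac{\mu[\gamma]}{L(\gamma)} .$$
The same $\gamma$ can serve for any two choices of $\gamma'$, so this positive ratio is constant. Summing over $\mathcal A_m$ shows that $Z<\infty$ and $\mu=\mu_{U,C,m}$. Lemma 2 completes the proof. ■

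**Remark 2.** The case $m\ne0$ does occur. Take five one-point islands, with $C=(0,1,2,3,4)$. Let the lists of destinations from $0,1,2,3,4$ be $(1,2,4)$, $(0,3)$, $(0)$, $(0)$, $(0,1)$ respectively. Give the move $0\to1$ frequency zero, and let the remaining frequencies be equal within each row. To reach $3$ after $2$ and before $4$, the particle must repeat $0\to1$. The resulting class-recurrent law uses this move exactly twice, which no $\mu_U$ does.

## 6 The role of route-recurrence.

In this section $S=\{0,1,2,\dots\}$ and every island is a single point. Class-recurrence is then recurrence of all visited states.

### 6.1 Itineraries with relays.

A *trip* in an itinerary is a pair of consecutive entries $x\to h$, $h\to y$, where the *relay* $h$ has not been met before and $y\ne h$.

**Lemma 12** *Let $X$ have a fixed itinerary which is a concatenation of trips. If $X$ is order-exchangeable, then $(C,Q)$ is sufficient.*

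**Proof.** Let $D(\gamma)$ be an initial segment of the itinerary, and let $\gamma'$ have the same $(C,Q)$ as $\gamma$. Denote the relays by $h_1,h_2,\dots$. Apart from $e_{2j-1}$, every move entering $h_j$ comes from a later relay. Since $\gamma'$ discovers the relays in order, it first enters $h_j$ by $e_{2j-1}$. Its next move, if any, is the first entry of that row, namely $e_{2j}$. Hence $D(\gamma')=D(\gamma)$, and the two statistics identify the same paths with $\gamma$. ■

We build such itineraries in stages, from an infinite supply of relays. A *connecting trip* takes the particle from its current island to any prescribed one. To *insert a leg from $x$ to $y$*, we take a connecting trip to $x$ and let the following trip start from $y$. Otherwise each trip starts where the previous one ended. Every stage ends with connecting trips to all the islands met up to that point, which ensures class-recurrence.

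**Remark 3.** The lengths in Definition 4 are needed, even if $(C,Q)$ is sufficient and zero weights are allowed. In the first stage introduce three trips: $\mathsf a$ from $0$ to $1$, $\mathsf b$ from $1$ to $2$, and $\mathsf f$ from $0$ to $2$. In each later stage insert one leg for each of these three pairs of islands. Let $c\equiv1$, with $d=1$ on the six moves of $\mathsf a,\mathsf b,\mathsf f$ and $d=3$ on all other moves.

The inserted legs are then $\mathsf a,\mathsf b,\mathsf f$ respectively, and the other legs are empty. This bridge law is route-recurrent, and Lemma 12 applies to it. Weights alone cannot produce it: positive weights on $\mathsf a$ and $\mathsf b$ would make $\mathsf{ab}$ a possible leg from $0$ to $2$. Nor is it a mixture of laws $\mu_U$, under which $\mathsf{ab}$ would be retraced infinitely often.

### 6.2 Class-recurrence with infinitely many islands.

A *Bratteli diagram* is a directed multigraph with finite levels $\mathcal B_0=\{o\},\mathcal B_1,\dots$, whose edges go from each level to the next. Every vertex has an outgoing edge, and every vertex except $o$ has an incoming one. A probability on the infinite paths from $o$ is *central* if the probability of an initial segment depends only on its last vertex.

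We use the following known result: every non-empty metrizable Choquet simplex is affinely homeomorphic to the set of central measures of some Bratteli diagram. It is stated for traces of unital AF algebras in Goodearl (1977) and Blackadar (1980); see Vershik (2015) for the identification of traces with central measures.

**Proposition 13** *For every non-empty metrizable Choquet simplex $\Delta$ there are an itinerary and finite total counts of its moves with the following properties. Let $\Omega^*$ be the set of infinite sequences having this itinerary and these counts.*

*(i) Every sequence in $\Omega^*$ visits each of its states infinitely often.*

*(ii) The laws on $\Omega^*$ for which $(C,Q)$ is sufficient form, in the weak topology, a convex set affinely homeomorphic to $\Delta$.*

**Proof.** Take a diagram for $\Delta$. We encode its paths as perfect matchings, by the classical device of splitting vertices. Introduce islands $s_v$ for all vertices $v$, islands $u_v$ for $v\ne o$, and two islands $z,z'$. Consider the following *links*, each of which will be one trip of the itinerary:

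1. a link $s_v\to u_{v'}$ for each edge $v\to v'$ of the diagram;

2. an idle link $s_v\to u_v$ for each $v\ne o$;

3. links $u_v\to z$ and $u_v\to z'$ for each $v\ne o$.

Let $g(s)$ be the number of links out of $s$, and $g(u)$ the number of links into $u$.

In stage $n\ge0$ we first introduce, with the help of connecting trips, the links out of $s_v$ for $v\in\mathcal B_n$ and the links out of $u_v$ for $v\in\mathcal B_{n+1}$. Then, for each $v\in\mathcal B_n$, we insert one leg from $s_v$ to $z$ and $g(s_v)-1$ legs from $s_v$ to $z'$. The stage ends as in Section 6.1, which gives (i).

We prescribe the counts as follows. After its first use, each link $s\to u$ and each link $u\to z$ is retraced once, and each link $u\to z'$ is retraced $g(u)-1$ times. Connecting trips are never retraced.

In a sequence of $\Omega^*$ the legs use only moves belonging to links, and the links form an acyclic graph. Hence the legs which were not inserted are empty, and each inserted leg has the form $s\to u\to z$ or $s\to u\to z'$. Each link out of $s$ is used by exactly one of the $g(s)$ legs from $s$. The links used by the legs ending at $z$ form a perfect matching of the $s$'s with the $u$'s. Conversely, any perfect matching, together with an ordering of the $g(s)-1$ unmatched links at each $s$, gives a sequence of $\Omega^*$.

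A perfect matching contains one edge of the diagram out of $o$. At each $v\ne o$ it contains either the idle link, or exactly one edge into $v$ and one edge out of $v$. Following its edges backwards always leads to $o$, so they form a single infinite path. Every infinite path arises from exactly one matching. Therefore $\Omega^*$ is homeomorphic to
$$\{\text{infinite paths from }o\}\times\prod_s\mathfrak S_{g(s)-1},$$
where $\mathfrak S_r$ is the set of orderings of $r$ objects.

Two sequences of $\Omega^*$ which agree from stage $n$ on have the same $\Gamma$ at the start of that stage, because their total counts agree. Conversely, replacing an initial segment by another with the same $\Gamma$ preserves $\Omega^*$ and affects only finitely many stages. So a law on $\Omega^*$ is order-exchangeable if and only if, for every $n$, given the legs of stages $\ge n$, the earlier legs are uniform among the compatible choices.

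The later legs encode the path from level $n$ on and the orderings at levels $\ge n$. The compatible choices are all the paths from $o$ to the given vertex of $\mathcal B_n$, combined with all the orderings at levels $<n$. Thus the order-exchangeable laws on $\Omega^*$ are exactly the products of a central measure with independent uniform orderings. This correspondence is a continuous affine bijection from a compact set, hence a homeomorphism. Lemma 12 gives (ii). ■

**Remark 4.** Suppose that some vertex $v\ne o$ has two outgoing edges, so that $g(s_v)\ge3$. The legs from $s_v$ have constant total counts on the links out of $s_v$. If they were independent they would be non-random, whereas every order-exchangeable law on $\Omega^*$ orders them at random. So none of the laws in (ii) is a mixture of bridge laws. Route-recurrence therefore cannot be weakened to class-recurrence in Proposition 5, even if the components are not required to be route-recurrent.

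## 7 Zero-blocks.

If $X$ returns to $A_0$ infinitely often, its *zero-blocks* $B_1,B_2,\dots$ are the routes followed between consecutive visits to $A_0$. They need not be exchangeable, but they inherit the symmetry of Pitman's sequences. Let $b_1,b_2,\dots$ be the distinct blocks in order of appearance.

**Corollary 14** *Let $X$ be order-exchangeable and return a.s. to $A_0$ infinitely often. Each $b_j$ has an a.s. limiting frequency $\Pi_j$ among the blocks. Given $(b_j)$, $(\Pi_j)$ and $B_1,\dots,B_p$, of which $l$ are distinct, the block $B_{p+1}$ equals $b_j$ with probability $\Pi_j$ for $j\le l$, and equals $b_{l+1}$ otherwise. If $X$ is a class-recurrent P-RUP, $\Pi_j$ is the product of the frequencies $P_{ik}$ of the moves along $b_j$.*

**Proof.** By Lemma 2 we may assume the law $\Gamma$-ergodic, so that there are countably many possible blocks. The first use of a move takes place within the first occurrence of some block. Hence any rearrangement of $B_1,\dots,B_p$ which keeps the order of appearance of the distinct blocks also keeps $\Gamma$. Regard the blocks as the moves of a process with a single island. Then $Q$ is sufficient for that process, and Proposition 8 applies. For one island, this is Theorem 6 of Pitman (1995). The last assertion follows from (2) and (3). ■

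## 8 Conclusions.

The representation of class-recurrent P-RUPs extends, under route-recurrence, to all processes determined by their counts and their order of discovery. The extreme laws are then described by weights and lengths. For the statistic $(C_n,Q_n)$, class-recurrence is enough for an explicit description when finitely many islands are visited. When infinitely many are visited, the order of discovery and the counts can leave an arbitrary metrizable simplex of laws undetermined.

Two questions remain. With infinitely many islands, we have not identified which distributions of $M$ in Proposition 5 make the coarser statistic $(C_n,Q_n)$ sufficient. Also, in view of Remark 1, a criterion for class-recurrence in terms of the parameters of the urns is still needed.
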